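# Telescoping the Cubed Gradient: A Short Convergence Proof for Mini-Batch Curriculum Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

SPADE, the algorithm behind MentorNet (Jiang et al., 2018), trains a network and its sample weights together on mini-batches. Its convergence theorem says that the gradient in the model parameters tends to zero in mean square. We give a short, self-contained proof. One descent estimate and one telescoping sum, of the cubed gradient norm, cover both predefined and learned curriculums. They also give almost sure convergence. The proof needs no auxiliary lemma on sequences, no crossing argument and no martingale theorem. We make explicit two regularity conditions on which the original argument relies, and show that the theorem is false if either is dropped.

## 1. Introduction

Jiang et al. (2018) showed that a deep network can be protected from corrupted labels by a curriculum, that is, a rule for weighting the training samples. The rule is given either by a penalty $G$ or by a second network called MentorNet. Their algorithm SPADE refreshes the weights of one mini-batch and then takes a gradient step on the same batch. Their Theorem 1 asserts that the expected squared gradient tends to zero along the whole sequence of iterates.

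This paper looks for the most direct proof of that theorem. The usual descent estimate shows only that the squared gradients are summable against the learning rates, which still allows rare large gradients. To exclude them, the original proof estimates the increments of the expected squared gradient and quotes a lemma on real sequences from Mairal (2013). The shortest proofs we know for plain stochastic gradient descent (SGD) use the same lemma or a variant. It is usually proved by contradiction, by following the crossings of the sequence between two levels.

This stage can be replaced by one line. In one iteration, the *cube* of the gradient norm drops by at most a constant times the quantity that the descent estimate has just shown to be summable. So the cube is bounded by the tail of a convergent series. The idea is a discrete form of an argument of Tao (1997) in adaptive control.

The paper makes three contributions:

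- We prove the theorem in about a page, from the quadratic Taylor bound and basic properties of expectation.
- The same proof gives almost sure convergence. It also accounts for the reuse of the mini-batch and for outdated weights, which the original proof does not treat.
- We show that the printed hypotheses, read literally, do not suffice, and that neither implicit regularity condition can be dropped.

## 2. Preliminary on the Curriculum Objective

Let $\ell_i(\mathbf w)\ge0$ be the loss of the model $\mathbf w\in\mathbb R^d$ on sample $i$. For sample weights $\mathbf v\in[0,1]^n$ and weight decay $\theta\ge0$, the objective is

$$
\mathbb F(\mathbf w,\mathbf v)=\frac1n\sum_{i=1}^n v_i\ell_i(\mathbf w)+G(\mathbf v)+\theta\|\mathbf w\|^2. \tag{1}
$$

Norms are Euclidean. Neither $\ell_i$ nor $G$ need be convex. For a mini-batch $\Xi$ of $b$ samples, write

$$
\nabla_{\mathbf w}\mathbb F(\mathbf w,\mathbf v)|_\Xi=\frac1b\sum_{i\in\Xi}v_i\nabla\ell_i(\mathbf w)+2\theta\mathbf w. \tag{2}
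$$

Its mean over a uniformly random $\Xi$ is $\nabla_{\mathbf w}\mathbb F(\mathbf w,\mathbf v)$.

We use the Taylor bound: if $\nabla f$ is $K$-Lipschitz on a convex set, then on that set

$$
f(\mathbf y)\le f(\mathbf x)+\langle\nabla f(\mathbf x),\mathbf y-\mathbf x\rangle+\tfrac K2\|\mathbf y-\mathbf x\|^2. \tag{3}
$$

## 3. The Algorithm

SPADE starts from a fixed $(\mathbf w^0,\mathbf v^0)$ and uses deterministic learning rates $\alpha_t>0$. At iteration $t$ it draws a uniform batch $\Xi_t$, independently of the past. Weights outside the batch are kept. For $i\in\Xi_t$ it sets

$$
v_i^{t+1}=\begin{cases}\operatorname{clip}_{[0,1]}\big(v_i^t-\alpha_t\,\partial_{v_i}\mathbb F(\mathbf w^t,\mathbf v^t)\big)&\text{if $G$ is used},\\ m_i(\mathbf w^t)&\text{if MentorNet is used},\end{cases} \tag{4}
$$

and then

$$
\mathbf w^{t+1}=\mathbf w^t-\alpha_t\nabla_{\mathbf w}\mathbb F(\mathbf w^t,\mathbf v^{t+1})|_{\Xi_t}. \tag{5}
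$$

The clipping enforces the constraint $\mathbf v\in[0,1]^n$, which Jiang et al. impose but leave out of their pseudocode. It does nothing when the unclipped step is feasible.

In (4), $m_i(\mathbf w)=g_m(\phi(\mathbf x_i,y_i,\mathbf w);\Theta)$ is the output of MentorNet on the features of sample $i$. The parameter $\Theta$ is relearned from the run so far at finitely many prescribed iterations. By Eq. (12) of Jiang et al., MentorNet returns the batch weights that minimize $\mathbb F$. Like their proof, ours needs only the consequence

$$
\mathbb F(\mathbf w^t,\mathbf v^{t+1})\le\mathbb F(\mathbf w^t,\mathbf v^t). \tag{6}
$$

### 3.1 Convergence

**Theorem 1.** *Suppose that $\ell_i$, $\nabla\ell_i$ and $\nabla G$ are Lipschitz. If MentorNet is used, suppose that it satisfies (6) and that $\mathbf m=(m_i)$ is Lipschitz in $\mathbf w$. If $\sum_t\alpha_t=\infty$ and $\sum_t\alpha_t^2<\infty$, then*

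$$
\lim_{t\to\infty}\mathbb E\,\|\nabla_{\mathbf w}\mathbb F(\mathbf w^t,\mathbf v^t)\|^2=0.
$$

*Moreover, $\nabla_{\mathbf w}\mathbb F(\mathbf w^t,\mathbf v^t)\to0$ almost surely.*

The iterates and losses need not be bounded, and the learning rates need not be monotone.

The complete proof is in Appendix A and rests on two observations. First, the gradient should be measured at weights that are known before the batch is drawn. These are $\mathbf v^t$ if $G$ is used and $\mathbf m(\mathbf w^t)$ otherwise. At these weights the batch gradient is unbiased and the full gradient changes slowly. Second, convexity of the cube gives

$$
x^3-y^3\le3x^2(x-y)\qquad(x,y\ge0). \tag{7}
$$

If $x$ and $y$ are consecutive gradient norms and $x-y=O(\alpha_t)$, the right side is $O(\alpha_tx^2)$. This is the term that descent makes summable.

### 3.2 Discussions

Two conditions in Theorem 1 do not appear in the original wording.

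The first is that $\nabla\ell_i$ is Lipschitz. The original proof begins by asserting that $\nabla_{\mathbf w}\mathbb F(\cdot,\mathbf v)$ is Lipschitz for every $\mathbf v$. Taking $\mathbf v$ to be a coordinate vector shows that this is the same condition.

The second is that $\mathbf m$ is Lipschitz. This holds for a network of Lipschitz layers applied to Lipschitz features such as the loss. It also holds for the closed-form curriculum in Eq. (7) of Jiang et al. when $\lambda_2>0$. The last step of the original proof instead takes for granted that the weights move by $O(\alpha_t)$. If MentorNet is an exact minimizer at every $\mathbf w$, as in their Eq. (3), less regularity is enough.

**Remark 1.** *If $\mathbf m(\mathbf w)$ minimizes $\mathbb F(\mathbf w,\cdot)$ for every $\mathbf w$, then mean-square convergence holds for every uniformly continuous $\mathbf m$. When $\theta>0$ it holds for every continuous $\mathbf m$.*

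Neither condition can simply be removed, so no proof can establish the theorem without them.

**Proposition 1.** *With the other hypotheses of Theorem 1 in force, mean-square convergence can fail in each of these cases:*

*(a) the loss is differentiable and Lipschitz, but its gradient is not Lipschitz;*

*(b) MentorNet is replaced by the discontinuous exact minimizer $m_i=\mathbb 1(\ell_i\le\lambda)$ of self-paced learning (Kumar et al., 2010).*

Appendices B and C prove these two statements. Neither is used in the proof of Theorem 1. Part (b) concerns only the hard threshold. The self-paced penalty itself is covered by Theorem 1 when it is used through the first line of (4).

## 4. Related Work

The lemma behind the original proof is Proposition 2 of Alber et al. (1998) and Lemma A.5 of Mairal (2013). It says that a nonnegative sequence $a_t$ tends to zero if $\sum\alpha_t=\infty$, $\sum\alpha_ta_t<\infty$ and $|a_{t+1}-a_t|=O(\alpha_t)$. Neri and Powell (2023) reviewed its uses and gave an alternative, quantitative proof. Xu and Yin (2015) applied such a lemma to block stochastic gradient methods, where they also bounded the bias caused by sequential block updates. Li and Orabona (2019) applied it along each sample path of SGD with bounded gradients. Their argument is the closest to ours. Both work path by path, and ours replaces the lemma by (7).

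For SGD with more general noise, Bertsekas and Tsitsiklis (2000) proved almost sure convergence of the gradient. Orabona (2020) shortened their proof using martingale convergence and an extension of the lemma, and this route remains in use (Mukherjee and Liu, 2026). Li and Milzarek (2022) proved a general convergence theorem by contradiction with two interlaced subsequences. Bottou et al. (2018) obtained convergence in expectation under an extra smoothness assumption on the squared gradient norm.

Our key step comes from control theory. Tao (1997) showed that a square-integrable function with bounded derivative tends to zero, by integrating the derivative of its cube. Farkas and Wegner (2016) treated other exponents and gave bounds in terms of tail integrals. We claim no novelty for this device or for the descent estimate. Our contribution is to combine them, with the choice of reference weights above, into one short proof for both forms of SPADE.

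## 5. Conclusions

We proved the convergence theorem for SPADE by bounding the cubed gradient norm by the tail of the descent series. The proof treats predefined and learned curriculums together, and gives almost sure convergence at no extra cost. Two examples show that some regularity of the loss gradient and of MentorNet is necessary.

---

# Supplementary Materials

## A. Proof of Theorem 1

Throughout, $C$ denotes deterministic constants independent of $t$. At each fixed time the iterates and $\Theta$ take finitely many values, so we may ignore finitely many iterations. We therefore assume that $\Theta$ no longer changes and that $\alpha_t$ is as small as needed.

Let $K$ be a Lipschitz constant for all $\ell_i$ and for $\nabla G$. By (5),

$$
2\theta\|\mathbf w^{t+1}\|\le(1-2\theta\alpha_t)\,2\theta\|\mathbf w^t\|+2\theta\alpha_tK\le\max\{2\theta\|\mathbf w^t\|,K\}.
$$

Hence the gradients (2) at $\mathbf w^t$, and their mean, are bounded by $C$ for all $\mathbf v$ and $\Xi$. In particular $\|\mathbf w^{t+1}-\mathbf w^t\|\le C\alpha_t$. These gradients are also Lipschitz in $(\mathbf w,\mathbf v)$, because each $\nabla\ell_i$ is bounded and Lipschitz.

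Put $\mathbf u^t=\mathbf v^t$ if $G$ is used and $\mathbf u^t=\mathbf m(\mathbf w^t)$ otherwise. Define

$$
\mathbf g^t=\nabla_{\mathbf w}\mathbb F(\mathbf w^t,\mathbf u^t),\qquad
\delta_t=\|\mathbf v^{t+1}-\mathbf u^t\|,\qquad
\eta_t=\mathbb F(\mathbf w^t,\mathbf v^t)-\mathbb F(\mathbf w^t,\mathbf v^{t+1}).
$$

**The weight step.** Suppose $G$ is used. Clipping can only shorten the move of a coordinate, so $\langle\nabla_{\mathbf v}\mathbb F(\mathbf w^t,\mathbf v^t),\mathbf v^t-\mathbf v^{t+1}\rangle\ge\delta_t^2/\alpha_t$. Then (3) gives $\eta_t\ge(1/\alpha_t-K/2)\,\delta_t^2$, and so

$$
\delta_t^2\le2\alpha_t\eta_t. \tag{8a}
$$

In particular $\|\mathbf u^{t+1}-\mathbf u^t\|=\delta_t\le\alpha_t+\eta_t$.

Suppose MentorNet is used. Then $\|\mathbf u^{t+1}-\mathbf u^t\|\le C\alpha_t$, and $\mathbf v^{t+1}-\mathbf u^t$ is $\mathbf v^t-\mathbf u^t$ with the coordinates in $\Xi_t$ set to zero. Put $e_t=(\mathbb E\delta_t^2)^{1/2}$ and $q=\sqrt{1-b/n}<1$. The triangle inequality gives

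$$
e_{t+1}=q\,\big(\mathbb E\|\mathbf v^{t+1}-\mathbf u^{t+1}\|^2\big)^{1/2}\le qe_t+C\alpha_t.
$$

By convexity of the square, $e_{t+1}^2\le qe_t^2+C\alpha_t^2$. Summing over $t$ yields

$$
\sum_t\mathbb E\delta_t^2<\infty. \tag{8b}
$$

In both cases $\eta_t\ge0$, by (8a) or (6), and

$$
\|\mathbf g^{t+1}-\mathbf g^t\|\le C(\alpha_t+\eta_t). \tag{9}
$$

**The model step.** Write $\mathbb F_t=\mathbb F(\mathbf w^t,\mathbf v^t)$. By (3) and (5),

$$
\mathbb F_{t+1}\le\mathbb F_t-\eta_t-\alpha_t\big\langle\nabla_{\mathbf w}\mathbb F(\mathbf w^t,\mathbf v^{t+1}),\ \nabla_{\mathbf w}\mathbb F(\mathbf w^t,\mathbf v^{t+1})|_{\Xi_t}\big\rangle+C\alpha_t^2.
$$

Replacing $\mathbf v^{t+1}$ by $\mathbf u^t$ changes the inner product by at most $C\delta_t$. The new inner product has mean $\mathbb E\|\mathbf g^t\|^2$, since $\Xi_t$ is independent of $(\mathbf w^t,\mathbf u^t)$. Using $2\alpha_t\delta_t\le\alpha_t^2+\delta_t^2$, we see that $r_t=\alpha_t\|\mathbf g^t\|^2+\eta_t\ge0$ satisfies

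$$
\mathbb Er_t\le\mathbb E\mathbb F_t-\mathbb E\mathbb F_{t+1}+C\alpha_t^2+C\,\mathbb E\delta_t^2.
$$

The last term is at most $\frac12\mathbb Er_t$ under (8a), and is summable under (8b). Since $\mathbb F\ge\min_{[0,1]^n}G$, summing gives $\sum_t\mathbb Er_t<\infty$. So almost surely $\sum_tr_t<\infty$ and, by (8a) or (8b), $\delta_t\to0$. Fix such an outcome.

**The cube.** By (7), (9) and $\|\mathbf g^t\|\le C$,

$$
\|\mathbf g^t\|^3-\|\mathbf g^{t+1}\|^3\le3\|\mathbf g^t\|^2\,\|\mathbf g^{t+1}-\mathbf g^t\|\le Cr_t.
$$

Sum this from $t$ to $T-1$. Since $\sum_s\alpha_s\|\mathbf g^s\|^2<\infty=\sum_s\alpha_s$, we have $\liminf_T\|\mathbf g^T\|=0$. Therefore

$$
\|\mathbf g^t\|^3\le C\sum_{s\ge t}r_s\longrightarrow0.
$$

Finally,

$$
\|\nabla_{\mathbf w}\mathbb F(\mathbf w^{t+1},\mathbf v^{t+1})\|\le\|\mathbf g^t\|+C(\alpha_t+\delta_t), \tag{10}
$$

so the gradient tends to zero almost surely. It is bounded by $C$, so it also tends to zero in mean square. ∎

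## B. Derivation of Remark 1

Keep the notation of Appendix A. The bounds on the gradients and on $\|\mathbf w^{t+1}-\mathbf w^t\|$ did not use the regularity of $\mathbf m$.

By minimality, $\mathbb F(\mathbf w^{t+1},\mathbf u^{t+1})\le\mathbb F(\mathbf w^{t+1},\mathbf u^t)$. Since $\mathbf v^{t+1}=\mathbf u^t$ on $\Xi_t$, the bound (3) gives

$$
\mathbb E\mathbb F(\mathbf w^{t+1},\mathbf u^{t+1})\le\mathbb E\mathbb F(\mathbf w^t,\mathbf u^t)-\alpha_t\mathbb E\|\mathbf g^t\|^2+C\alpha_t^2.
$$

Hence $\sum_t\alpha_t\|\mathbf g^t\|^2<\infty$ almost surely.

Let $\mathbf m$ be uniformly continuous. Then so is $\Gamma(\mathbf w)=\nabla_{\mathbf w}\mathbb F(\mathbf w,\mathbf m(\mathbf w))$. For $\varepsilon>0$ put

$$
\rho_t=\min\big\{1,\operatorname{dist}(\mathbf w^t,\{\|\Gamma\|\le\varepsilon\})\big\}.
$$

Then $\rho_t\le\|\mathbf g^t\|/\varepsilon$ and $|\rho_{t+1}-\rho_t|\le C\alpha_t$. Telescoping the cube as before gives $\rho_t^3\le C\sum_{s\ge t}\alpha_s\rho_s^2\to0$. By uniform continuity, $\limsup_t\|\mathbf g^t\|\le\varepsilon$. So $\mathbf g^t\to0$ almost surely, and hence in mean square.

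The recursion for $e_t$ becomes $e_{t+1}\le qe_t+o(1)$, so $e_t\to0$. Now (10) gives the claim.

If $\theta>0$, all points within distance $1$ of the iterates lie in a fixed closed ball. A continuous $\mathbf m$ is uniformly continuous there, and the same argument applies. ∎

## C. Proof of Proposition 1

**(a)** Take $n=b=d=1$, $\theta=0$, $G(v)=-3v$ and $w^0=v^0=1$. On $[-1,1]$ let

$$
\ell(w)=1+\frac{w^2}{\pi}\sin\frac\pi w,\qquad\ell(0)=1,
$$

and extend $\ell$ to a differentiable Lipschitz function with values in $[0,2]$. The minimizing weight is $m\equiv1$, and both lines of (4) keep $v^t=1$.

For positive integers $k$ we have $\ell'(\pm1/k)=(-1)^{k+1}$. With $\alpha_t=\frac1{t+1}+\frac1{t+2}$, induction gives $w^t=(-1)^t/(t+1)$. So the gradient has norm $1$ at every iteration.

**(b)** Take $n=2$, $b=1$, $\theta=\frac12$, $\lambda=4$ and $G(\mathbf v)=-\frac\lambda2(v_1+v_2)$. Then $m_i=\mathbb 1(\ell_i\le\lambda)$ is an exact minimizer. Write $\mathbf w=(x,y)$ and $z=1-x$. For $z\in[0,1]$ let

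$$
\ell_1=\lambda+z-\psi(y),\qquad\ell_2=\ell_1-1,
$$

where $\psi:\mathbb R\to[0,1]$ is constructed below. Outside this range, extend the term $z$ to a smooth compactly supported function with values in $[-1,2]$.

For $z\in[0,1]$, sample 2 is always accepted, and sample 1 is accepted exactly when $z\le\psi(y)$. A step of size $\alpha<1$ acts by

$$
(z,y)\mapsto\begin{cases}\big((1-\alpha)z,\ y-\alpha(y-\psi'(y))\big)&\text{if the drawn sample is accepted},\\ \big((1-\alpha)z+\alpha,\ (1-\alpha)y\big)&\text{if it is rejected}.\end{cases}
$$

*Construction.* Stage $k=2,3,\dots$ is designed to move $y$ from $Y=2^{-k}$ to $Y/2$. Within this stage put $\beta_k=4^{-k}$ and $\beta_{j-1}=(\beta_jY)^2/3$ for $j=k,\dots,1$. Denote the resulting $\beta_0$ by $\varepsilon_k$. Put

$$
y_0=Y,\qquad y_{j+1}=(1-\beta_j)y_j\quad(0\le j\le k),\qquad y_*=\frac{Y}{2(1-\beta_k)}.
$$

Prescribe

$$
\psi(Y)=\psi(Y/2)=0,\qquad\psi(y_{j+1})=(\beta_jY)^2,\qquad\psi(y_*)=(\beta_kY)^2,
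$$

with $\psi'=0$ at all these points. Interpolate by cubics on each $[y_{j+1},y_j]$ and on $[Y/2,y_*]$. For the corresponding $\beta=\beta_j$ or $\beta_k$, such an interval has length at least $\beta Y/2$, and $\psi$ changes monotonically across it by at most $(\beta Y)^2$. Thus $|\psi''|\le24$ there.

The remaining interval $I=[y_*,y_{k+1}]$ has length $D\in[Y/4,Y/2]$, since $y_{k+1}\ge7Y/8$ and $y_*\le8Y/15$. On $I$ set

$$
\psi(y)=(\beta_kY)^2+\mu D^2\sin^2\!\big(\pi(y-y_*)/D\big).
$$

Let $\mu_*\le4/\pi$ be the least $\mu>0$ for which $y-\psi'(y)$ has a zero in $I$. The reciprocal of a nonnegative Lipschitz function with a zero is not integrable. So, by Fatou's lemma, $\int_I dy/(y-\psi'(y))\to\infty$ as $\mu\uparrow\mu_*$. Fix $\mu\in(0,\mu_*)$ for which this integral exceeds $\log(1/\varepsilon_{k+1})$.

Partition $I$, and assign to consecutive points $y>y'$ the step size $(y-y')/(y-\psi'(y))$. These step sizes form a Riemann sum of the integral. For a fine partition, their sum exceeds $\log(1/\varepsilon_{k+1})>1$ and their squares sum to at most $2^{-k}$.

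Stage $k$ consists of the steps $\beta_0,\dots,\beta_k$, then the partition steps in order of decreasing $y$, then one more step $\beta_k$. Thus $\sum\alpha_t=\infty$ and $\sum\alpha_t^2<\infty$. Set $\psi=0$ outside $(0,1/4]$. Then $\psi$ is $C^1$, has compact support, and satisfies $|\psi''|\le8\pi$ piecewise. So both losses are nonnegative and Lipschitz, with Lipschitz gradients.

*Failure of convergence.* Start at $y=1/4$, $z=\varepsilon_2$. Let $A$ be the event that, in every stage $k$, sample 2 is drawn in at least one of the steps numbered $1,\dots,k$, counting from $0$. Then $\Pr(A)\ge1-\sum_{k\ge2}2^{-k}=\frac12$.

We claim that on $A$ every stage $k$ starts with $y=2^{-k}$ and $0<z\le\varepsilon_k$. Suppose this holds for stage $k$. Since $\psi'(y_j)=0$, the iterate visits $y_0,\dots,y_{k+1}$ whichever samples are drawn. Let sample 2 be drawn at step $j\in\{1,\dots,k\}$. After that step,

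$$
z\le\beta_0+(\beta_0+\dots+\beta_{j-1})\le3\beta_{j-1}=\psi(y_{j+1}).
$$

Every remaining step of the stage is scheduled to start at a point where $\psi\ge\psi(y_{j+1})$. By induction, all remaining samples are accepted, $z$ decreases, and $y$ follows the schedule. The partition steps multiply $z$ by a positive factor of at most $\varepsilon_{k+1}$. This proves the claim.

In step $0$ of any given stage, sample 1 is drawn with probability $\frac12$, independently of $A$. On $A$ it is then rejected, because $z>0=\psi(Y)$. After this step $v_1=0$ and $z\le2\beta_0\le\frac14$, so

$$
\partial_x\mathbb F=x-\tfrac12(v_1+v_2)\ge\tfrac14.
$$

Hence $\mathbb E\|\nabla_{\mathbf w}\mathbb F(\mathbf w^t,\mathbf v^t)\|^2\ge\frac1{64}$ at least once in every stage. ∎
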